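# Strict Expansion of Trajectory-Adaptive Policy Classes via a Single Sinusoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax training of autonomous agents is often stabilized by bounding the policy Jacobian everywhere. Mumcu and Yilmaz bound it only along adversarial ascent directions, and their main theorem states that this strictly enlarges the policy class when those directions lie in a proper subspace on a set of positive measure. We give a scalar proof that needs no subspace hypothesis. Normalized ascent directions have length less than one, so a sinusoid slightly steeper than the global budget still meets the directional budget. The original statement leaves the policy class and the uniformity of one constant unspecified. We fix both by explicit conventions and show that the statement is false if either is simply dropped. We also derive the accompanying smoothness and stability theorems, with the same constants, from calculus in one variable.

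## 1. Introduction

Agents built on Large Language Models (LLMs) increasingly act in shared environments, where small changes of state can provoke large changes of behavior. Minimax training [2] guards against such changes by searching for harmful perturbations with projected gradient ascent (PGA). A global Jacobian bound helps keep this search stable, but it also excludes policies and may raise the best attainable nominal risk.

Adversarially-Aligned Jacobian Regularization (AAJR), introduced by Mumcu and Yilmaz [1], limits sensitivity only in the directions that PGA selects. Their main result [1, Theorem 1] is that the resulting class strictly contains the globally constrained one. Their argument splits the state space along a subspace $U$ containing the ascent directions, and prescribes a Jacobian that is large on $U^\perp$.

That argument leaves two difficulties open. Changing the Jacobian changes the ascent directions, and the subspace hypothesis concerns only some samples, whereas the constraint concerns almost all of them. In this work, we avoid both by estimating only the *length* of the ascent direction.

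Our contributions are the following:

- **Strict Expansion from a Scalar Inequality:** We prove the theorem with the explicit policy $\sin(Mx_1)e$. No subspace, projector, exceptional set, or information about the trajectory is used, and the state and action dimensions are arbitrary.
- **Stability from One Slope Estimate:** We recover [1, Theorems 2 and 3] without a Hessian of the loss, and show that the objective increases along the whole path between iterates.
- **Limits of the Statement:** An exactly solvable example shows why our two conventions are needed, and why any proof must use the constant in the normalization.

## 2. Preliminaries

### 2.1 Notation and Inner Objective

A policy $\pi$ maps states in $\mathcal S\subseteq\mathbb R^d$ to actions in $\mathcal A\subseteq\mathbb R^m$ and has Jacobian $J_\pi$. A sample $(s,a)\sim\mathcal D$ consists of a state and a peer context. Norms are Euclidean for vectors and spectral for matrices. Given a loss $\mathcal L$ and a perturbation set $\Delta\ni0$, the inner objective is
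$$g(\delta)=\mathcal L(\pi(s+\delta),a).$$
As is implicit in [1], perturbed states belong to $\mathcal S$.

### 2.2 Ascent Trajectories

Fix $\eta>0$ and $\varepsilon_0>0$, and let $\Pi_\Delta$ be Euclidean projection. Starting from $\delta_0=0$, the iterates and ascent directions of [1] are
$$\delta_{t+1}=\Pi_\Delta\big(\delta_t+\eta\nabla g(\delta_t)\big),\qquad u_t=\frac{\nabla g(\delta_t)}{\|\nabla g(\delta_t)\|+\varepsilon_0},\qquad 0\le t<K.\tag{1}$$

### 2.3 Lipschitz Continuity on an Interval

Section 5.2 uses the following standard form of the mean value inequality. If $f$ is defined on an interval and
$$\limsup_{\sigma\to\tau}\frac{\|f(\sigma)-f(\tau)\|}{|\sigma-\tau|}\le\Lambda\qquad\text{for every }\tau,\tag{2}$$
then $f$ is $\Lambda$-Lipschitz.

To see this, suppose some subinterval has difference quotient $\Lambda'>\Lambda$ in norm. By the triangle inequality, any split leaves a piece with quotient at least $\Lambda'$. Repeated bisection gives such intervals shrinking to a point $\tau$, and splitting them at $\tau$ contradicts (2).

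## 3. Problem Formulation

### 3.1 Policy Classes and the Price of Robustness

Let $\mathcal F$ be the unconstrained policy class. For $\gamma>0$, we compare
$$\mathcal F_\gamma=\Big\{\pi\in\mathcal F:\ \sup_{x\in\mathcal S}\|J_\pi(x)\|\le\gamma\Big\}$$
with
$$\mathcal F_{\rm ad}(\gamma)=\Big\{\pi\in\mathcal F:\ \|J_\pi(s+\delta_t)u_t\|\le\gamma\ \text{ for all }t<K\text{ and }\mathcal D\text{-a.e. }(s,a)\Big\},$$
where $\delta_t$ and $u_t$ are generated by $\pi$ itself. The Prices of Robustness $\mathcal T(\gamma)$ and $\mathcal T_{\rm ad}(\gamma)$ are the infima of $\mathbb E\,\mathcal L(\pi(s),a)$ over these two classes, each minus the infimum over $\mathcal F$.

### 3.2 Standing Assumptions

We use the four standing assumptions of [1].

**Assumption 1 (Smooth loss).** For every $a$, the gradient $\nabla_z\mathcal L(\cdot,a)$ is $L_{\mathcal L}$-Lipschitz on $\mathcal A$.

**Assumption 2 (Differentiability).** Policies are differentiable in the state.

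**Assumption 3 (Second-order term).** On the segments $[\delta_t,\delta_{t+1}]$, policies have second derivatives, and the matrix
$$H(\delta)=\sum_j\partial_{z_j}\mathcal L(\pi(s+\delta),a)\,\nabla^2\pi_j(s+\delta)$$
has norm at most a constant $C$.

**Assumption 4 (Inner loop).** The set $\Delta$ is compact and convex, and $1\le K<\infty$.

### 3.3 Two Conventions

A strictness claim requires a supply of nonconstant policies. The proof in [1] takes for granted a policy with a prescribed invertible Jacobian. Our policies move along just one segment of $\mathcal A$. After translating states, and translating and rescaling actions, we may suppose that $0\in\mathcal S$ and that this segment is $[-e,e]$ for a unit vector $e$. The rescaling affects only the values of $\gamma$ and $L_{\mathcal L}$.

We interpret the words "unconstrained" and "constant" as follows.

- **(C1)** The class $\mathcal F$ contains the sinusoids $x\mapsto\sin(\langle w,x\rangle+b)\,e$.
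- **(C2)** The constant $C$ does not depend on the sample. It may depend on the policy.

Only the strictness claim uses these conventions. Section 6 shows that neither can simply be dropped, and that single tanh neurons can replace the sinusoids.

## 4. Directional Sensitivity of One-Coordinate Policies

Consider $\pi(x)=\phi(x_1)e$ with $\phi:\mathbb R\to[-1,1]$ smooth. Such a policy sees the loss gradient only through the scalar function
$$p_a(y)=\langle e,\nabla_z\mathcal L(ye,a)\rangle,\qquad y\in[-1,1],$$
which is $L_{\mathcal L}$-Lipschitz by Assumption 1. With $x=s+\delta$ and $y=\phi(x_1)$, differentiation gives
$$\|J_\pi(x)\|=|\phi'(x_1)|,\qquad\|\nabla g(\delta)\|=|\phi'(x_1)\,p_a(y)|,\qquad\|H(\delta)\|=|\phi''(x_1)\,p_a(y)|.\tag{3}$$

## 5. Theoretical Guarantees

We first prove the main theorem, and then the two stability theorems, which are independent of it. The numbering matches [1].

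### 5.1 Expressivity: Strict Class Expansion

**Theorem 1 (Inclusion and strict expansion).** *Under Assumptions 1–4, with conventions (C1) and (C2), every $\gamma>0$ satisfies*
$$\mathcal F_\gamma\subsetneq\mathcal F_{\rm ad}(\gamma).$$
*In particular, this holds under the additional hypothesis of [1] that all $u_t$ lie in a proper subspace $U$ on a set $E$ with $\mathcal D(E)>0$.*

*Proof.* **Inclusion.** Since $\|u_t\|\le1$, we have $\|J_\pi u_t\|\le\|J_\pi\|$.

**Strictness.** Apply Assumption 3 at $\delta_0=0$ to $\phi=\sin$ and $\phi=\cos$, with $C$ the larger of their constants. By (3), for almost every sample, $|y\,p_a(y)|\le C$ at both $y=\sin s_1$ and $y=\cos s_1$. One of these values has $|y|\ge\frac12$, so the Lipschitz bound on $p_a$ gives
$$|p_a|\le G:=2C+2L_{\mathcal L}\qquad\text{on }[-1,1].$$

Now take $\pi(x)=\sin(Mx_1)e$ with $M>0$. By (3), $\|J_\pi\|\le M$ and $\|\nabla g\|\le MG$ everywhere. Hence (1) gives
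$$\|J_\pi(s+\delta_t)u_t\|\le M\cdot\frac{MG}{MG+\varepsilon_0}.\tag{4}$$
The right side is continuous in $M$ and is less than $\gamma$ at $M=\gamma$. It is therefore less than $\gamma$ for some $M>\gamma$. For this $M$ we have $\pi\in\mathcal F_{\rm ad}(\gamma)$, while $\|J_\pi(0)\|=M>\gamma$. ∎

**Corollary 1 (Ordering of the prices).** $\mathcal T_{\rm ad}(\gamma)\le\mathcal T(\gamma)$.

*Proof.* Enlarging a set cannot increase an infimum over it. ∎

Assumption 3 and (C2) served only to produce $G$. They are unnecessary when $\mathcal D$ is a finite empirical distribution or the loss gradient is bounded.

### 5.2 Stability: Effective Smoothness Along a Step

Fix a policy and a sample, and put $r_t=\|\delta_{t+1}-\delta_t\|$. When $r_t>0$, define
$$v_t=\frac{\delta_{t+1}-\delta_t}{r_t},\qquad h_t(\tau)=g(\delta_t+\tau v_t),\qquad 0\le\tau\le r_t.$$
Statements involving $v_t$ or $h_t$ refer to these nonzero steps.

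**Theorem 2 (Effective directional smoothness).** *Under Assumptions 1–4, suppose that $\|J_\pi(s+\delta)v_t\|\le\gamma_{\rm adv}$ for all $t$ and all $\delta\in[\delta_t,\delta_{t+1}]$. Then the slopes $h_t'$ have a common Lipschitz constant*
$$L_{\rm eff}\le L_{\mathcal L}\gamma_{\rm adv}^2+C.$$
*Consequently, $|v_t^\top\nabla^2g(\delta)v_t|\le L_{\rm eff}$ wherever the Hessian exists on the segment, and*
$$g(\delta_{t+1})\ge g(\delta_t)+\langle\nabla g(\delta_t),\delta_{t+1}-\delta_t\rangle-\tfrac12L_{\rm eff}\,r_t^2.$$

*Proof.* Let $z(\tau)=\pi(s+\delta_t+\tau v_t)$ and $q(\tau)=\nabla_z\mathcal L(z(\tau),a)$, so that $h_t'=\langle q,z'\rangle$. Since $\|z'\|\le\gamma_{\rm adv}$, the function $q$ is $L_{\mathcal L}\gamma_{\rm adv}$-Lipschitz. Write
$$\frac{h_t'(\sigma)-h_t'(\tau)}{\sigma-\tau}=\Big\langle\frac{q(\sigma)-q(\tau)}{\sigma-\tau},\,z'(\sigma)\Big\rangle+\Big\langle q(\tau),\,\frac{z'(\sigma)-z'(\tau)}{\sigma-\tau}\Big\rangle.$$
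The first term has modulus at most $L_{\mathcal L}\gamma_{\rm adv}^2$. As $\sigma\to\tau$, the second tends to $v_t^\top H(\delta_t+\tau v_t)v_t$, which has modulus at most $C$. The Lipschitz bound follows from (2).

The two consequences follow from $h_t''=v_t^\top\nabla^2g\,v_t$ and from integrating $h_t'(\tau)\ge h_t'(0)-L_{\rm eff}\tau$. ∎

### 5.3 Optimization Stability of the Ascent Loop

**Theorem 3 (Stability of PGA).** *In the setting of Theorem 2, let $L_{\rm eff}$ be any common Lipschitz constant of the $h_t'$, and suppose $\eta L_{\rm eff}\le1$. Then the following hold.*

1. **Directional gradient control:** $\big|v_t^\top\big(\nabla g(\delta_{t+1})-\nabla g(\delta_t)\big)\big|\le L_{\rm eff}\,r_t$.
2. **Monotone ascent:** $g(\delta_{t+1})\ge g(\delta_t)+r_t^2/(2\eta)$. *If $\delta_{t+1}$ is interior to $\Delta$, the last term equals $\frac\eta2\|\nabla g(\delta_t)\|^2$.*
3. **Trajectory stability:** *The polygonal path through the iterates stays in the compact set $\Delta$, and $g$ increases strictly along every nonzero step. The path therefore never returns to a point it has left.*

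*Proof.* Item 1 is the Lipschitz bound on $h_t'(r_t)-h_t'(0)$.

The segment $[\delta_t,\delta_{t+1}]$ lies in $\Delta$, so $\delta_{t+1}$ is its nearest point to $\delta_t+\eta\nabla g(\delta_t)$. For $r_t>0$, this says that $\tau=r_t$ minimizes $(\tau-\eta h_t'(0))^2$ on $[0,r_t]$. Thus $\eta h_t'(0)\ge r_t$, and
$$h_t'(\tau)\ge h_t'(0)-L_{\rm eff}\tau\ge\frac{r_t-\tau}{\eta}.$$
The right side is positive for $\tau<r_t$, which gives item 3. Its integral is $r_t^2/(2\eta)$, which gives the inequality in item 2. That inequality is trivial when $r_t=0$.

Finally, a projection that lands in the interior has not moved its argument, so in that case $r_t=\eta\|\nabla g(\delta_t)\|$. ∎

When $g$ is twice differentiable, the admissible constants are exactly the bounds on $|v_t^\top\nabla^2g\,v_t|$. The curvature bound in [1] is displayed without absolute values, but it must be read as two-sided. For example, $g(\delta)=\delta-\delta^2/2$ on $[-4,4]$ has $g''\le1/3$, yet $\eta=3$ gives $g(\delta_1)=-3/2<g(0)$.

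## 6. Discussion and Scope of the Guarantees

The proofs above do not depend on this section. Its purpose is to test the hypotheses of Theorem 1, beginning with an example in which the adaptive class can be computed exactly.

**Proposition 1 (Linear losses).** *Let $\mathcal S=\mathbb R^d$, $\mathcal A=\mathbb R^m$ and $\mathcal L(z,a)=\langle a,z\rangle$. Let $\mathcal D$ have support $\mathbb R^d\times\{a\in\mathbb R^m:\|a\|\le R\}$, where $0<R\le\infty$. For any class $\mathcal F$ of continuously differentiable policies,*
$$\mathcal F_{\rm ad}(\gamma)=\mathcal F_{\gamma'},\qquad\text{where }\gamma'\ge\gamma\text{ solves }\gamma'(\gamma'-\gamma)=\gamma\varepsilon_0/R.$$

*Proof.* Here $\nabla g=J^\top a$, so the directional constraint reads
$$\|JJ^\top a\|-\gamma\|J^\top a\|\le\gamma\varepsilon_0.\tag{5}$$
If $\|J\|\le\gamma'$, the left side is at most $(\gamma'-\gamma)\gamma'\|a\|\le\gamma\varepsilon_0$.

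Conversely, let $\pi\in\mathcal F_{\rm ad}(\gamma)$. The constraint at $t=0$ and continuity give (5), with $J=J_\pi(s)$, on the whole support of $\mathcal D$. Take $a$ to be a top eigenvector of $JJ^\top$ of length $\lambda<R$. Then $\lambda\|J\|(\|J\|-\gamma)\le\gamma\varepsilon_0$, and letting $\lambda\uparrow R$ gives $\|J\|\le\gamma'$. ∎

In this example, give $E=\{a=0\}$ probability $1/2$. On $E$, every ascent direction of every policy vanishes. The subspace hypothesis of [1] therefore holds for every proper subspace $U$, however the policy in it is quantified.

**Neither convention can simply be dropped.** With $R=\infty$, the two classes coincide. If $\mathcal F$ consists of the affine policies, then Assumptions 1–4 and (C2) hold with $C=0$, and only (C1) fails. If $\mathcal F$ consists of all smooth policies, then (C1) and Assumptions 1–4 hold with a sample-dependent $C$, and only (C2) fails. Under either of these looser readings, [1, Theorem 1] is false.

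**The normalization is essential.** Take $R<\infty$, and let $\mathcal F$ consist of the smooth policies with bounded second derivatives. All assumptions and both conventions now hold. If we set $\varepsilon_0=0$, with $u_t=0$ at critical points, the same proof gives $\mathcal F_{\rm ad}(\gamma)=\mathcal F_\gamma$. Any proof of Theorem 1 must therefore use $\varepsilon_0>0$, even with the subspace hypothesis available. The same example, with $m=d$, shows that a policy with the Jacobian $\gamma P_U+MP_{U^\perp}$ proposed in [1] violates the directional budget whenever $M>\gamma'$. Here $P$ denotes orthogonal projection.

**A subspace common to almost all samples.** One could instead strengthen the hypothesis of [1], requiring $\mathcal D(E)=1$ and one subspace $U$ for all policies. A sinusoid then settles the matter without Assumption 3 or (C2). For any $w\perp U$ with $\|w\|>\gamma$, the Jacobian of $\sin(\langle w,x\rangle)e$ annihilates $U$ and has norm $\|w\|$ at the origin.

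**Neural policy classes.** Theorem 1 also holds with $\tanh$ in place of $\sin$ in (C1). Use $\pi(x)=\tanh(Mx_1)e$ with $\gamma\le M\le2\gamma$. Where $|x_1|\ge1/\gamma$, we have $\|J_\pi\|\le2\gamma\operatorname{sech}^2(1)<\gamma$. Thus only samples with $|s_1|\le B:=1/\gamma+\max_\Delta\|\delta\|$ can violate the budget. On $[-B,B]$, the profile $\phi=\tanh(\,\cdot+B+1)$ satisfies $|\phi''|\ge c$ for some $c>0$. Assumption 3 for this profile gives $|p_a|\le G:=C/c+2L_{\mathcal L}$ on those samples, and (4) finishes the proof as before.

## 7. Related Work

**Adversarially-aligned regularization.** The policy classes, the assumptions, and the three theorems revisited here are due to Mumcu and Yilmaz [1]. So are the one-line inclusion argument, Corollary 1, and the split of the curvature into $L_{\mathcal L}\gamma_{\rm adv}^2$ and $C$. The common-subspace remark in Section 6 is a rank-one form of their construction. We know of no other proof of their strictness theorem.

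**Directional sensitivity control.** Penalizing derivatives in selected directions goes back at least to Tangent Prop [3]. Terjék [4] penalizes Lipschitz violations at adversarially chosen pairs of points, and Landers [5] regularizes the Jacobian along anticipated drift. Roth, Kilcher and Hofmann [6] relate adversarial training to data-dependent operator norm regularization. Proposition 1 is similar in spirit, since there a directional constraint reduces to an operator norm bound.

**Smoothness along optimization paths.** The progress inequality in Theorem 3 is the classical sufficient decrease estimate for projected gradients [7, Chapter 10], written for ascent. Mishkin et al. [8] develop descent bounds that depend only on the chord between iterates. For scalar problems, the observation that a short projected step cannot cross a stationary point appears, for example, in [9]. Sections 5.2 and 5.3 streamline these standard ideas, and we claim no new technique there.

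## 8. Conclusion

Strict expansion of the trajectory-adaptive class follows from one scalar inequality. The standing assumptions bound the loss slope along a segment of actions, the normalization keeps the ascent directions uniformly shorter than one, and a slightly steeper sinusoid fits in the remaining margin.

Proposition 1 shows that this margin can account for the entire gain. Strict inclusion alone therefore does not guarantee a substantial reduction in the Price of Robustness. Such a guarantee would require further information about the loss and the distribution.
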